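# Fairest Binary Routing by Repeated Halving

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kleinberg, Rabani and Tardos studied max-min fair routing from a single source in a directed graph with unit capacities, where each terminal uses one path. They proved that the fairest routing whose rates are inverse powers of two can be found in polynomial time. They also proved that it is in 2-approximate equilibrium, and that it is a coordinate-wise 2-approximation to the fairest fractional allocation in which no terminal receives more than one unit.

We give a short, self-contained proof of this theorem. Terminals are added one at a time, each by a single augmenting path that halves the rate of at most one earlier terminal. All three guarantees follow from one identity that this process maintains. The original proof combines a stable-marriage type of rerouting with a recursion over nested minimum cuts and Megiddo's theorem on fair fractional flows. The new one needs only augmenting paths and path decomposition.

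## 1 Introduction

**Fairness and the choice of paths.** When connections compete for bandwidth, the max-min criterion asks us to make the smallest rate as large as possible, then the second smallest, and so on. How well this can be done depends on the paths chosen. For connections that share a source and may split their traffic, Megiddo [10] showed how to find the fairest allocation efficiently. Kleinberg, Rabani and Tardos [8] showed that the problem becomes NP-complete when each connection is confined to one path, even with unit capacities. Their main result is that it becomes tractable again if rates are restricted to inverse powers of two, at the cost of only a factor of two. Our purpose is to give a simpler proof of that result.

**Formulating the problem.** Let $G=(V,E)$ be a directed graph in which every edge has capacity 1. We are given a source $s$ and terminals $t_1,\dots,t_k\in V\setminus\{s\}$, each reachable from $s$. Several terminals may share a node. A *routing* gives each terminal $t_i$ an $s$-$t_i$ path and a rate $r_i$, so that the rates of the paths through any edge sum to at most 1. It is *binary* if all its rates lie in
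$$B=\{1,\tfrac12,\tfrac14,\dots\}.$$

A vector $x\in[0,1]^k$ is a *fractional allocation* if some flow from $s$ that respects the capacities delivers $x_i$ to each $t_i$. The fractional allocations form a compact convex set, which contains the rate vector of every routing. The bound $x_i\le 1$ is implicit in [8]. It is needed for any comparison with routings, since a terminal joined to $s$ by many disjoint paths can use only one of them.

One vector is *fairer* than another if it is lexicographically larger once both are sorted in non-decreasing order. A vector $r$ is a *coordinate-wise 2-approximation* to $x$ if, after sorting, each entry of $r$ is at least half the corresponding entry of $x$. It is in *2-approximate equilibrium* if no $r_i$ can be raised without lowering some $r_j$ with $r_j\le 2r_i$.

**Summary of results.** We prove the following statement, which comprises Theorems 3.4, 3.6 and 3.7 of [8].

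> **Main Theorem.** *For a single source in a unit-capacity directed graph, a fairest binary routing can be computed in polynomial time. Every fairest binary routing is in 2-approximate equilibrium, and is a coordinate-wise 2-approximation to the fairest fractional allocation.*

The proof in [8] works outward from the smallest rate. It first treats instances of congestion two. There it takes a whole family of augmenting paths and reroutes them repeatedly, in the manner of the Gale–Shapley algorithm, until they avoid enough paths of a maximum flow. It then finds a minimal minimum cut, places artificial terminals on the cut edges, recurses on the source side, and joins the pieces of paths. The guarantees are derived from the resulting chain of cuts and from Megiddo's theorem.

We begin instead at the largest rate and serve one terminal at a time. In this order, every existing rate is a multiple of the rate being handed out, so we can work in the original graph throughout. There is also only one augmenting path to consider at any moment. We cut it at the last node where it meets a path of higher rate, and let that path supply the new terminal. This one step replaces both the iterated rerouting and the recursion.

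We do not revisit the load balancing results or the NP-completeness proof of [8].

**Earlier work.** We know of no proof of the Main Theorem other than the original one, and we borrow several ideas from it. The truncated sums used below appear in [8], in Lemma 2.3 and in the proof of Theorem 3.7, and for fractional flows they go back to Megiddo [10]. Comparing vectors through such sums is a standard device of majorization; see [6] for majorization in fair allocation. Our phases resemble those of the uniform load balancing algorithm in [8]. Splicing two paths at an extreme meeting point is used in the congestion-two argument of [8], and is familiar from proofs of Pym's linkage theorem [1]. The cut argument in our Theorem 3.3 is the standard one for Megiddo's fair flows. What is new here is the one-terminal step of Lemma 2.1, together with the observation that optimality at the previous rate forces this step to be a halving.

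Rounding theorems for single-source unsplittable flow, from Dinitz, Garg and Goemans [2] to the recent work of Kumar and Swamy [9], take the demands as given and allow capacities to be exceeded. Frank and Murota [4] study fair integral flows, with fairness measured on edge values rather than on the rates of paths. We use none of these results.

**Organization.** Section 2 constructs a binary routing that satisfies a certain identity. Section 3 derives the three guarantees from that identity.

## 2 Constructing the Routing

The *residual graph* of a flow has a forward copy of each edge that is not full, and a backward copy of each edge that carries flow. We use two textbook facts [3].

- A flow that is not maximum has an augmenting path in its residual graph.
- A non-negative flow with non-negative net inflow at every node other than $s$ decomposes into paths from $s$ and cycles. The decomposition can be found in polynomial time, and is integral if the flow is.

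For $\alpha\in B$, let $v_\alpha$ be the maximum value of a flow in which each terminal receives at most $\alpha$. For a vector $x$, define
$$\Phi_\alpha(x)=\sum_{i=1}^k\min(x_i,\alpha).$$
By path decomposition, lowering entries of a fractional allocation leaves it a fractional allocation. Therefore
$$\Phi_\alpha(x)\le v_\alpha\qquad\text{for every fractional allocation }x. \tag{1}$$
Our aim is a binary routing whose rate vector $r$ attains all these bounds at once:
$$\Phi_\alpha(r)=v_\alpha\qquad\text{for every }\alpha\in B. \tag{$*$}$$

### Serving One More Terminal

In a *partial routing*, some terminals may be *unserved*. These have no path, and their rate is 0.

**Lemma 2.1** *Let $\alpha\in B$, and consider a partial routing whose rates are multiples of $\alpha$ and satisfy $\Phi_\alpha(r)<v_\alpha$. In polynomial time we can find a partial routing in which one previously unserved terminal has rate $\alpha$, at most one rate exceeding $\alpha$ has been lowered by $\alpha$, and all other rates are unchanged.*

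*Proof.* Call a path *light* if its rate is $\alpha$, and *heavy* if its rate is larger. Let $g$ be the flow that sends exactly $\alpha$ along every path, light or heavy. Its value is $\Phi_\alpha(r)<v_\alpha$, so it is not maximum among the flows giving each terminal at most $\alpha$. Hence its residual graph contains a simple path $Q$ from $s$ to an unserved terminal $t$.

Let $u$ be the last node of $Q$ that lies on a heavy path, and let $P$ be a heavy path through $u$. (If there are no heavy paths, take $u=s$ and ignore $P$ below.) Let $Q'$ be the part of $Q$ from $u$ to $t$.

Every edge of $Q'$ has an end that comes after $u$ on $Q$, so no heavy path uses it. On the edges of $Q'$, then, $g$ coincides with the flow $\ell$ carried by the light paths, and this is the entire load. Both $\ell$ and the capacities are multiples of $\alpha$. Thus $\ell\le 1-\alpha$ on the forward edges of $Q'$, and $\ell\ge\alpha$ on its backward edges.

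Now lower the rate of $P$ by $\alpha$, and augment $\ell$ by $\alpha$ along $P$ from $s$ to $u$ and then along $Q'$. The total load does not rise on any edge of $P$, and it stays at most 1 on the edges of $Q'$. The new $\ell$ is non-negative and is a multiple of $\alpha$ on every edge. It delivers $\alpha$ to $t$ and to the terminal of each light path. Decomposing $\ell/\alpha$ and discarding cycles gives each of these terminals a single path of rate $\alpha$. ■

### The Algorithm

Start with all terminals unserved, and run one phase for each of $\alpha=1,\frac12,\dots,2^{-\lceil\log_2k\rceil}$, in this order. In phase $\alpha$, apply Lemma 2.1 for as long as $\Phi_\alpha(r)<v_\alpha$, that is, for as long as the augmenting path $Q$ exists.

**Theorem 2.2** *The algorithm runs in polynomial time and returns a binary routing that satisfies $(*)$.*

*Proof.* We show that the following hold throughout phase $\alpha$.

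(i) Every positive rate lies in $B$ and is at least $\alpha$.

(ii) $\Phi_\beta(r)=v_\beta$ for every $\beta\in B$ with $\beta>\alpha$.

Both are vacuous at the start. Phase $\alpha$ ends with $\Phi_\alpha(r)=v_\alpha$, so they carry over to the next phase. It remains to consider one application of Lemma 2.1, whose divisibility hypothesis holds by (i).

For each $\beta>\alpha$, the new terminal adds $\alpha$ to $\Phi_\beta$, and the lowered rate, if any, subtracts at most $\alpha$. So $\Phi_\beta$ does not decrease, and (ii) is preserved by (1).

Suppose a rate $\rho>\alpha$ is lowered. Then $2\alpha\in B$, and $\Phi_{2\alpha}(r)=v_{2\alpha}$ before the step. If $\rho\ge4\alpha$, lowering it has no effect on $\Phi_{2\alpha}$, which therefore rises to $v_{2\alpha}+\alpha$. This contradicts (1). Hence $\rho=2\alpha$, the new rate is $\alpha$, and (i) is preserved.

Each application serves one more terminal, so there are at most $k$ applications in all. In the last phase $\alpha\le1/k$, so it is feasible to send $\alpha$ to every terminal along arbitrary paths, and $v_\alpha=k\alpha$. This phase ends with $\Phi_\alpha(r)=k\alpha$, which means that every terminal is served. Finally, for smaller $\beta\in B$ we have $\Phi_\beta(r)=k\beta=v_\beta$. ■

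## 3 The Fairness and Approximation Guarantees

We first show that $(*)$ characterizes the routings we are looking for.

**Theorem 3.1** *A binary routing is a fairest binary routing if and only if it satisfies $(*)$.*

*Proof.* Suppose $r$ satisfies $(*)$ and some binary routing has a fairer rate vector $r'$. Sort both vectors, and let $j$ be the first position where they differ, so that $r_j<r'_j$. Put $\alpha=2r_j$. Then $\alpha\le r'_j$, and $\alpha\in B$. The two vectors agree before position $j$. From position $j$ on, all entries of $r'$ are at least $\alpha$, while $r_j<\alpha$. Thus $\Phi_\alpha(r')>\Phi_\alpha(r)=v_\alpha$, contradicting (1).

Conversely, every fairest binary routing now has the same sorted rate vector as the routing of Theorem 2.2, and $(*)$ depends only on this sorted vector. ■

The equilibrium property holds even if all the traffic may be rerouted fractionally.

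**Theorem 3.2** *Let $r$ be the rate vector of a fairest binary routing. If $x$ is a fractional allocation with $x_i>r_i$, then $x_j<r_j$ for some $j$ with $r_j\le 2r_i$. In particular, $r$ is in 2-approximate equilibrium.*

*Proof.* Since $r_i<x_i\le1$, the number $\alpha=2r_i$ lies in $B$. Suppose that $x_j\ge r_j$ whenever $r_j\le\alpha$, and consider the fractional allocation $y=(r+x)/2$. If $r_j\le\alpha$, then $y_j\ge r_j$. If $r_j>\alpha$, then $r_j\ge2\alpha$, and so $y_j\ge\alpha$. In both cases $\min(y_j,\alpha)\ge\min(r_j,\alpha)$, and the inequality is strict for $j=i$. Hence $\Phi_\alpha(y)>\Phi_\alpha(r)=v_\alpha$, contradicting (1). ■

The comparison with the fractional optimum holds terminal by terminal.

**Theorem 3.3** *Let $r$ be the rate vector of a fairest binary routing, and let $f$ be a fairest fractional allocation. For every $\alpha\in B$ and every $i$, if $f_i\ge\alpha$ then $r_i\ge\alpha$. Consequently $r_i\ge f_i/2$ for all $i$, and $r$ is a coordinate-wise 2-approximation to $f$.*

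*Proof.* Let $L=\{j: f_j<\alpha\}$, and fix a flow that delivers $f$. Let $X$ be the set of nodes from which some $t_j$ with $j\in L$ can be reached in its residual graph.

The set $X$ contains neither $s$ nor any $t_i$ with $i\notin L$. Otherwise, pushing a small amount along a residual path would raise some $f_j<\alpha$, either at no one's expense or at the expense of some $f_i\ge\alpha$. The result would be fairer than $f$.

No residual edge enters $X$, so the edges entering $X$ are full and the edges leaving it are empty. Thus $\sum_{j\in L}f_j$ equals the capacity entering $X$, which is at least $\sum_{j\in L}r_j$. We also have $\Phi_\alpha(r)=v_\alpha\ge\Phi_\alpha(f)$, by $(*)$ and (1). Together these give
$$\sum_{i\notin L}\min(r_i,\alpha)\;\ge\;\Phi_\alpha(r)-\sum_{j\in L}r_j\;\ge\;\Phi_\alpha(f)-\sum_{j\in L}f_j\;=\;(k-|L|)\,\alpha .$$
Each of the $k-|L|$ terms on the left is at most $\alpha$, so $r_i\ge\alpha$ for every $i\notin L$.

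For $f_i>0$, take $\alpha$ to be the largest element of $B$ not exceeding $f_i$. This gives $r_i\ge\alpha>f_i/2$. An entry-by-entry inequality between two vectors is preserved when both are sorted, and the last claim follows. ■

Theorems 2.2, 3.1, 3.2 and 3.3 together prove the Main Theorem. The proof of Theorem 3.3 also applies if fractional allocations are allowed to exceed 1, and then gives $r_i\ge\min(1,f_i/2)$.

The congestion-two theorem on which the original proof is built ([8], Theorem 3.2) now comes out as a special case.

**Corollary 3.4** *Suppose the terminals can be reached by paths that use each edge at most twice. Then the algorithm returns such a set of paths, in which the number of paths sharing no edge with another is as large as possible. Its routing has total rate $v_1$.*

*Proof.* Here $v_{1/2}=k/2$, so by $(*)$ every rate is $\frac12$ or $1$, and the rates sum to $v_1$. Hence each edge is used at most twice, and $2v_1-k$ paths have rate 1 and share no edge. Conversely, a set of paths of congestion at most two, of which $p$ share no edge, supports a flow of value $p+(k-p)/2\le v_1$. So $p\le2v_1-k$. ■
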